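\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Donsker-Varadhan Formulas with Mixed Risk Parameters and the R\'enyi Divergences They Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi-Donsker-Varadhan formula maximizes the difference of two normalized cumulant generating functions, one under $Q$ and one under $P$. These functionals are the extreme points of the class of monotone statistics that are additive over independent sums. We determine what the formula computes when they are replaced by arbitrary mixtures, subject only to the value being zero when $Q=P$. On $n$-fold products the value per coordinate always converges to a mixture of R\'enyi divergences. The orders and weights are read off from a concave hull that does not depend on $Q$ or $P$, and every nonzero additive divergence arises in this way. We classify the objectives whose value is exactly additive: apart from those that compute divergences of infinite order, one mixing measure must be a translate of the other. For finite mixtures with finite limiting orders we find the value up to a bounded error. It contains corrections of size $\sqrt n$ and $\log n$, both with explicit coefficients.
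\end{abstract}

\section{Introduction}

A variational formula turns a divergence between probability measures into an optimization problem over test functions. Such formulas are the basis of neural estimators of mutual information \cite{MINE}, of adversarial training \cite{CumulantGAN}, and of privacy audits \cite{KVA}. Write
\begin{align}
K_a^P(g)=\frac1a\log\int e^{ag}dP\quad(a\neq0),\qquad K_0^P(g)=\int g\,dP\,,
\end{align}
and call $a$ the risk parameter. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{BDKRW} proved that the R\'enyi divergences satisfy
\begin{align}\label{eq:RDV}
R_\alpha(Q\|P)=\sup_{g\in\mathcal M_b(\Omega)}\left\{K^Q_{\alpha-1}(g)-K^P_\alpha(g)\right\},
\end{align}
where $\mathcal M_b(\Omega)$ is the space of bounded measurable functions. The case $\alpha=1$ is the Donsker-Varadhan formula.

Each term in \eqref{eq:RDV} is a statistic of the law of $g$ that preserves constants, increases with $g$, and is additive over independent summands. By a theorem of Mu, Pomatto, Strack and Tamuz \cite{MAS}, the statistics with these properties are exactly the mixtures of the $K_a$, $a\in[-\infty,\infty]$. We set aside $a=\pm\infty$, which give the essential supremum and infimum. The general formula of the type \eqref{eq:RDV} is then
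\begin{align}\label{eq:D}
D(Q\|P)=\sup_{g\in\mathcal M_b(\Omega)}H[g]\,,\qquad H[g]=\int K^Q_a(g)\,\mu(da)-\int K^P_b(g)\,\nu(db)\,,
\end{align}
with probability measures $\mu,\nu$ on $\mathbb R$. We ask which divergence \eqref{eq:D} computes.

The direct calculation behind \eqref{eq:RDV} does not extend. In general $H$ is not concave, no multiple of $\log(dQ/dP)$ is optimal, and $D$ is not additive over independent coordinates, although both statistics are. Nevertheless there is a closed form in high dimension. If $D$ vanishes on the diagonal, we show that
\begin{align}\label{eq:preview}
\lim_{n\to\infty}\frac1nD(Q^n\|P^n)=\int_0^1\frac{R_{\alpha(u)}(Q\|P)}{\bar b(u)-\bar a(u)}\,du\,,\qquad \alpha=\frac{\bar b}{\bar b-\bar a}\,,
\end{align}
with a limiting interpretation where $\bar a=\bar b$; see Theorem \ref{thm:main}. Here $\bar a,\bar b$ are the quantile functions of $\mu,\nu$, modified on certain intervals so that the order $\alpha(u)$ becomes nondecreasing (Definition \ref{def:iron}). Corollary \ref{cor:onto} shows that these limits include all nonzero additive divergences, and Theorem \ref{thm:rigid} lists the pairs $(\mu,\nu)$ for which no limit is needed. In Section \ref{sec:expansion} we refine \eqref{eq:preview}, for finite mixtures, to a three-term expansion with bounded remainder. Section \ref{sec:examples} contains examples, among them a Cauchy-Schwarz inequality for product measures that gains a factor $n^{-1/4}$. Proofs are collected in Section \ref{sec:proofs}.

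\subsection{Related Work}

When $\mu$ and $\nu$ are point masses, \eqref{eq:D} is a rescaling of \eqref{eq:RDV}. The upper bound in that case is due to Atar, Chowdhary and Dupuis \cite{ACD}, and the two-parameter objective is the loss of Cumulant GAN \cite{CumulantGAN}. When $\mu=\delta_0$ and $\nu$ is carried by $[0,\infty)$, $D$ is one of the divergences that Lacker \cite{Lacker} attaches to convex law-invariant risk measures. He shows that, in his class, the chain rule essentially singles out relative entropy. Xia \cite{Xia} studies related convex optimization problems for a single mixture and obtains optimality conditions and an iterative solution. We know of no earlier evaluation of \eqref{eq:D} for general mixtures, exact or asymptotic.

Additive divergences are mixtures of R\'enyi divergences \cite{Blackwell}, and the $f$-divergences that tensorize were recently classified in \cite{CCY}. These results take a product rule as a hypothesis. For the limit in \eqref{eq:preview}, additivity is part of the conclusion. The authors of \cite{MAS} remark on the resemblance between their classifications of statistics and of divergences; \eqref{eq:preview} is an explicit map from pairs of the former to the latter.

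Several ideas are borrowed. The modification of the quantile functions is a form of Myerson's ironing \cite{Myerson}, and Lemma \ref{lem:phi} is modeled on the implementation of monotone allocations in that theory. Similar hulls occur in generalized random energy models \cite{BK}, and optimizers that do not depend on the cost occur in weak transport on the line \cite{GRSST}. The logarithmic term combines a standard refinement of the Chernoff bound (cf.\ Lemma 47 of \cite{PPV}) with the argument of the Marcinkiewicz interpolation theorem.

\section{Background on R\'enyi Divergences}\label{sec:background}

Throughout, $Q$ and $P$ are mutually absolutely continuous probability measures on a measurable space $\Omega$, and $Q^n,P^n$ are their $n$-fold products. Put
\begin{align}
\ell=\log\frac{dQ}{dP}\,,\qquad \ell_n=\log\frac{dQ^n}{dP^n}\,,\qquad\Lambda(\alpha)=\log\int e^{\alpha\ell}dP\,,
\end{align}
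and let $dP_\alpha=e^{\alpha\ell-\Lambda(\alpha)}dP$ when $\Lambda(\alpha)<\infty$. As in \cite{BDKRW}, we normalize $R_\alpha(Q\|P)=\Lambda(\alpha)/(\alpha(\alpha-1))$. The relative entropies are $R_1=\int\ell\,dQ$ and $R_0=-\int\ell\,dP$.

The quantity $K_a^P(g)$ is continuous and nondecreasing in $a$, and $1$-Lipschitz in $g$ for the uniform norm. For $a\le b$ let $V_{a,b}(Q\|P)=\sup_{g\in\mathcal M_b(\Omega)}\{K_a^Q(g)-K_b^P(g)\}$. Theorem 3.1 of \cite{BDKRW} and the Donsker-Varadhan formula \cite{DE} give, after rescaling $g$,
\begin{align}\label{eq:V}
V_{a,b}(Q\|P)=\frac{1}{b-a}R_{b/(b-a)}(Q\|P)\,,\qquad a<b\,.
\end{align}
Their proofs show that the supremum is approached by truncations of $\ell/(b-a)$. If $ab\ne0$, the right side of \eqref{eq:V} equals $(1/a-1/b)\Lambda(b/(b-a))$. On the diagonal, the definition gives
\begin{align}\label{eq:Vdiag}
V_{a,a}=\frac1a\esssup\ell\quad(a>0),\qquad V_{a,a}=\frac1a\essinf\ell\quad(a<0),
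\end{align}
and $V_{0,0}=\infty$ unless $Q=P$. Every $V_{a,b}$ is nonnegative, additive on products, and zero when $Q=P$.

An \emph{additive divergence} is a nonnegative functional of pairs of measures on Polish spaces that vanishes on the diagonal, does not increase under measurable maps, is additive on products, and is finite when $\ell$ is bounded. By Theorem 2 of \cite{Blackwell}, on pairs with bounded $\ell$ every additive divergence has the form
\begin{align}\label{eq:MPST}
\int\alpha R_\alpha(Q\|P)\,m_0(d\alpha)+\int\alpha R_\alpha(P\|Q)\,m_1(d\alpha)
\end{align}
for finite measures $m_0,m_1$ on $[1/2,\infty]$. At $\alpha=\infty$, the expression $\alpha R_\alpha(Q\|P)$ means $\esssup\ell$.

\section{Variational Formula for Mixed Risk Parameters}\label{sec:main}

Let $a(u),b(u)$, $0<u<1$, be the quantile functions of $\mu,\nu$, so that
\begin{align}
H[g]=\int_0^1\left(K^Q_{a(u)}(g)-K^P_{b(u)}(g)\right)du\,.
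\end{align}
We discard Lebesgue-null sets of $u$ without comment. Define the intervals
\begin{align}
I_-=\{b<0\}\,,\qquad I_0=\{a\le0\le b\}\,,\qquad I_+=\{a>0\}\,.
\end{align}
Since $K_a(-g)=-K_{-a}(g)$, the objective is invariant under the \emph{reflection}
\begin{align}\label{eq:reflect}
\big(a(u),\,b(u),\,Q,\,P,\,g\big)\longmapsto\big(-b(1-u),\,-a(1-u),\,P,\,Q,\,-g\big)\,,
\end{align}
which exchanges the roles of $I_+$ and $I_-$.

We call $(\mu,\nu)$ \emph{admissible} if $D(P\|P)=0$ for every $P$. This says that the first statistic never exceeds the second. That order was characterized in \cite{MAS}; we need the following version in terms of quantiles.

\begin{lemma}\label{lem:adm}
The pair $(\mu,\nu)$ is admissible if and only if both it and its reflection satisfy
\begin{align}\label{eq:adm}
b(u)>0\quad\text{and}\quad S(u)\equiv\int_u^1\frac{dv}{b(v)}\le\int_u^1\frac{dv}{a(v)}\equiv T(u)\qquad\text{for }u\in I_+\,.
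\end{align}
\end{lemma}

Under these conditions $I_-,I_0,I_+$ partition $(0,1)$, in this order.

\begin{definition}[Ironing]\label{def:iron}
Assume \eqref{eq:adm} and its reflection. On $I_+$ write $S=G\circ T$, with $G(0)=0$, and let $\bar G$ be the least concave majorant of $G$. Set
\begin{align}
\kappa=\bar G'\circ T\,,\qquad\bar a=a\,,\qquad\bar b=a/\kappa\qquad\text{on }I_+\,.
\end{align}
The {\bf blocks} in $I_+$ are the connected components of the set where
\begin{align}\label{eq:Delta}
\Delta(u)\equiv\bar G(T(u))-S(u)=\int_u^1\left(\frac1{\bar b}-\frac1b\right)dv
\end{align}
is positive. On $I_-$ define $\bar a$, $\bar b$ and the blocks by reflection; there $\bar b=b$, and $a$ is modified. On $I_0$ let $\bar a=a$ and $\bar b=b$.
\end{definition}

The function $\kappa$ is nondecreasing and is constant on each block. Off the blocks $\Delta'=0$ a.e., so $\bar b=b$ there. Because $G$ is strictly increasing and $G(t)\le t$, we have $0<\kappa\le1$. Hence $\bar a\le\bar b$, and the order $\alpha=\bar b/(\bar b-\bar a)$ is nondecreasing. It equals $1/(1-\kappa)\in(1,\infty]$ on $I_+$, lies in $[-\infty,0)$ on $I_-$, and lies in $[0,1]$ on $I_0$, except that it is undefined where $a=b=0$. Finally, $G\le\bar G\le\sup G$ shows that
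\begin{align}\label{eq:end}
\int_{I_+}\frac{du}{b}<\infty\quad\Longrightarrow\quad\Delta(u)\to0\ \text{ as }u\searrow\inf I_+\,.
\end{align}

Our main result is proved in Sections \ref{sec:upper}--\ref{sec:lower}.

\begin{theorem}[Mixed R\'enyi-Donsker-Varadhan Formula]\label{thm:main}
Let $(\mu,\nu)$ be admissible and let $Q,P$ be mutually absolutely continuous. Define
\begin{align}
\bar D(Q\|P)=\int_0^1V_{\bar a(u),\bar b(u)}(Q\|P)\,du\in[0,\infty]\,,
\end{align}
with $V$ given by \eqref{eq:V}--\eqref{eq:Vdiag}. Then $D(Q^n\|P^n)\le n\bar D(Q\|P)$ for every $n$, and
\begin{align}
\lim_{n\to\infty}\frac1nD(Q^n\|P^n)=\bar D(Q\|P)\,.
\end{align}
\end{theorem}

\begin{corollary}[Range of the Formula]\label{cor:onto}
Every nonzero functional of the form \eqref{eq:MPST} equals $\bar D$ for some admissible, compactly supported pair $(\mu,\nu)$.
\end{corollary}

We note three features of the theorem.
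\begin{enumerate}
\item It requires no moment condition on $\ell$, $\mu$ or $\nu$.
\item The orders and weights in $\bar D$ depend only on $(\mu,\nu)$. Thus $\bar D$ is additive on all products, including those with different factors.
\item The inequality $H[g]\le\bar D(Q\|P)$ is a change of measure bound with several risk parameters. It extends the bound of \cite{ACD}, and $\bar D$ is the smallest additive functional for which it holds for all $Q,P,g$.
\end{enumerate}

\subsection{Variational Formula for Mixed Risk Parameters: Exact Additivity}

Additivity of $D$ itself is exceptional, and it can be tested on a single pair of coins.

\begin{theorem}[Rigidity]\label{thm:rigid}
For admissible $(\mu,\nu)$ the following are equivalent.
\begin{enumerate}
\item $D$ is additive on products, and is finite whenever $\ell$ is bounded.
\item For one pair $Q\neq P$ with full support on a finite set, $D(Q^n\|P^n)=nD(Q\|P)<\infty$ for all $n$.
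\item One of the following holds:
\begin{enumerate}
\item $b=a+\tau$ for a constant $\tau>0$, that is, $\nu$ is a translate of $\mu$;
\item $\bar a=\bar b$ and $\int_0^1|\bar a|^{-1}du<\infty$.
\end{enumerate}
\end{enumerate}
In case (a), $D(Q\|P)=\tau^{-1}\int R_{b/\tau}(Q\|P)\,\nu(db)$. In case (b), $D(Q\|P)=A_+\esssup\ell-A_-\essinf\ell$, where $A_\pm=\int_{I_\pm}|\bar a|^{-1}du$.
\end{theorem}

Case (a) consists of averages of \eqref{eq:RDV} over $\alpha$, up to a common rescaling of $g$. So, outside infinite order, there are no other additive formulas of the form \eqref{eq:D}. The proof is in Section \ref{sec:rigidproof}.

\section{Finite-Dimensional Corrections}\label{sec:expansion}

If $\mu$ and $\nu$ have finite support, then $H[g]$ is a function of finitely many expectations and can be estimated from samples, as in \cite{BDKRW}. We now determine how far the target of such an estimator, for $n$ i.i.d.\ coordinates, lies below $n\bar D$.

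\begin{assumption}\label{ass}
The pair $(\mu,\nu)$ is admissible and finitely supported, and $\bar a<\bar b$. Moreover, $Q\ne P$ and $\Lambda$ is finite on $\mathbb R$.
\end{assumption}

Let $U_Q=\{a=0\}$ and $U_P=\{b=0\}$. These are the intervals, possibly empty, on which the order is $1$ and $0$ respectively. For an interval $U=(u_0,u_1)$ put $z_U(u)=N^{-1}\big((u-u_0)/(u_1-u_0)\big)$, where $N$ is the standard normal distribution function. Define
\begin{align}
\gamma_Q=-\int_{U_Q}\frac{z_{U_Q}}{b}\,du\,,\quad\gamma_P=-\int_{U_P}\frac{z_{U_P}}{a}\,du\,,\quad w=\sum_{\text{blocks }B}\int_B\left(\frac1a-\frac1b\right)du\,.
\end{align}
Let $\sigma_Q$ and $\sigma_P$ be the standard deviations of $\ell$ under $Q$ and $P$.

\begin{theorem}[Three-Term Expansion]\label{thm:exp}
Under Assumption \ref{ass}, as $n\to\infty$,
\begin{align}\label{eq:exp}
D(Q^n\|P^n)=n\bar D(Q\|P)-(\gamma_Q\sigma_Q+\gamma_P\sigma_P)\sqrt n-\frac w2\log n+O(1)\,.
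\end{align}
\end{theorem}

The proof, in Section \ref{sec:expproof}, covers both lattice and non-lattice $\ell$.

\begin{remark}
The coefficients $\gamma_Q,\gamma_P,w$ are nonnegative. By Chebyshev's covariance inequality, $\gamma_Q>0$ exactly when $b$ is nonconstant on $U_Q$, and likewise for $\gamma_P$. The square root term therefore appears when a plain expectation is paired with several risk parameters. Since $\int_B(1/a-1/b)=\int_B(1/\bar a-1/\bar b)>0$, the logarithmic term appears exactly when there is a block. Its coefficient does not depend on $Q$ or $P$.
\end{remark}

\section{Examples}\label{sec:examples}

In this section $Q\ne P$ and $\Lambda$ is finite on $\mathbb R$.

\subsection{Example: A Mixture That Keeps Its Orders}
Let $\mu=\frac12(\delta_1+\delta_2)$ and $\nu=\delta_3$. The ratio $a/b$ increases, so $G$ is concave and there are no blocks. Hence
\begin{align}
D(Q^n\|P^n)=n\left(\tfrac14R_{3/2}(Q\|P)+\tfrac12R_3(Q\|P)\right)+O(1)\,.
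\end{align}
On a finite set the remainder is strictly negative for every $n$, by Theorem \ref{thm:rigid} applied to $(Q^n,P^n)$.

\subsection{Example: A Mixture That Collapses to One Order}
Let $\mu=\delta_1$ and $\nu=\frac12(\delta_{4/3}+\delta_4)$. Applying \eqref{eq:V} to the two terms separately gives the bound $\frac32R_4+\frac16R_{4/3}$. In fact $(0,1)$ is a single block, with $\bar b=2$ and $w=1/2$, so $\bar D=R_2$. For Gaussians with a common covariance, where $R_\alpha$ does not depend on $\alpha$, the termwise bound is too large by a factor $5/3$.

With $f=e^g$, Theorem \ref{thm:exp} reads
\begin{align}
\sup_{f}\frac{\int f\,dQ^n}{\|f\|_{L^{4/3}(P^n)}^{1/2}\,\|f\|_{L^4(P^n)}^{1/2}}\asymp n^{-1/4}\left\|\frac{dQ^n}{dP^n}\right\|_{L^2(P^n)}.
\end{align}
The Cauchy-Schwarz and H\"older inequalities give the upper bound without the factor $n^{-1/4}$.

If instead $\nu=\frac12(\delta_{2/3}+\delta_2)$, then $\bar b=\bar a=1$. This is case (b) of Theorem \ref{thm:rigid}, and $D(Q\|P)=\esssup\ell$ exactly.

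\subsection{Example: A Mixed Donsker-Varadhan Objective}
Let $\mu=\delta_0$ and $\nu=\frac12(\delta_1+\delta_2)$. Then $U_Q=(0,1)$ and
\begin{align}
D(Q^n\|P^n)=\frac34\,nR_1(Q\|P)-\sigma_Q\sqrt{\frac{n}{8\pi}}+O(1)\,.
\end{align}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Upper Bound}\label{sec:upper}

\begin{lemma}\label{lem:upper}
Assume \eqref{eq:adm} and its reflection. For all $g\in\mathcal M_b(\Omega)$,
\begin{align}\label{eq:chain}
H[g]\le\int_0^1\left(K^Q_{\bar a}(g)-K^P_{\bar b}(g)\right)du\le\bar D(Q\|P)\,.
\end{align}
The first inequality is strict if there is a block and $g$ is not a.s.\ constant.
\end{lemma}

\begin{proof}
For $s>0$ let
\begin{align}\label{eq:F}
F(s)=K^P_{1/s}(g)=s\log\int e^{g/s}dP\,.
\end{align}
Differentiation shows that $0\le-sF'(s)\le2\|g\|_\infty$, and that $s^3F''(s)$ is the variance of $g$ under the probability measure proportional to $e^{g/s}dP$. Thus $F$ is convex, and strictly so unless $g$ is a.s.\ constant.

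Let $B=(u_0,u_1)$ be a block in $I_+$. Since $\Delta(u_1)=0$, we have $\int_u^{u_1}1/b\le\int_u^{u_1}1/\bar b$ for $u\in B$. On $B$ the function $\bar b$ is a constant multiple of $a$, so $\omega=-F'(1/\bar b)$ is nonnegative and nondecreasing. Integrating over the level sets of $\omega$ gives $\int_B\omega/b\le\int_B\omega/\bar b<\infty$. By convexity,
\begin{align}
\int_B\big(F(1/b)-F(1/\bar b)\big)du\ge\int_B\omega\,(1/\bar b-1/b)\,du\ge0\,.
\end{align}
The first inequality is strict if $F$ is strictly convex, because $b\ne\bar b$ on a subset of $B$ of positive measure. Summing over blocks and using reflection on $I_-$ proves the first inequality in \eqref{eq:chain}. The second follows from the definition of $V$.
\end{proof}

Since $V$ is additive, the lemma yields $D(Q^n\|P^n)\le n\bar D(Q\|P)$.

\begin{proof}[Proof of Lemma \ref{lem:adm}]
Sufficiency is Lemma \ref{lem:upper} with $Q=P$. For necessity, fix $\rho>0$ and take $g=\lambda1_E$ on a two-point space with $P(E)=e^{-\lambda/\rho}$. As $\lambda\to\infty$, the number $K_a^P(g)/\lambda\in[0,1]$ tends to $(1-1/(\rho a))_+$ if $a>0$, and to $0$ otherwise. Admissibility and bounded convergence give
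\begin{align}
\int_{\{a>0\}}(\rho-1/a)_+\,dv\le\int_{\{b>0\}}(\rho-1/b)_+\,dv\,.
\end{align}
Dividing by $\rho$ and letting $\rho\to\infty$ shows that $b>0$ on $I_+$. For $u\in I_+$ choose $\rho=1/b(u)$. The right side is then $\rho(1-u)-S(u)$, and the left side is at least $\rho(1-u)-T(u)$. This is \eqref{eq:adm}, and reflection gives the other condition.
\end{proof}

\subsection{Construction of Test Functions}

The lower bounds use nonlinear functions of $\ell_n$. We assign a location $r(u)$ to each quantile $u$, and arrange that every exponential integral needing an upper bound is controlled by its own location. The next lemma does this for all $u$ at once. In its applications, $\psi$ plays the role of a rate function under $P^n$.

\begin{lemma}\label{lem:phi}
Let $a,b,r$ be nondecreasing real functions on $(0,1)$, with $b>0$ on $I_+$, $a<0$ on $I_-$, and $\max\{b,-a\}\ge\epsilon>0$. Let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Suppose that, for a.e.\ $x$ and all $u$:
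\begin{enumerate}
\item if $u\in I_0$, then $\big(\psi'(x)-\frac{b(u)}{b(u)-a(u)}\big)(x-r(u))\ge0$;
\item if $u\in I_+$ and $x>r(u)$, then $\psi'(x)\ge1$;
\item if $u\in I_-$ and $x<r(u)$, then $\psi'(x)\le0$.
\end{enumerate}
Then there is an $(L+1)/\epsilon$-Lipschitz function $\phi$ such that
\begin{align}
&b(u)\phi(x)-\psi(x)&&\text{is maximal at }x=r(u)\text{ whenever }b(u)>0\,,\label{eq:maxP}\\
&a(u)\phi(x)+x-\psi(x)&&\text{is maximal at }x=r(u)\text{ whenever }a(u)<0\,.\label{eq:maxQ}
\end{align}
\end{lemma}

\begin{proof}
Write $\xi=\psi'(x)$. Let $\theta(x)$ be the supremum of $0$ and all numbers of the following two kinds:
\begin{align}
\frac{\xi}{b(v)}\quad\big(b(v)>0,\ r(v)>x\big)\,,\qquad\frac{1-\xi}{|a(v)|}\quad\big(a(v)<0,\ r(v)<x\big)\,.
\end{align}
If $v\in I_0$, such a number is at most $1/(b(v)-a(v))\le1/\epsilon$ by hypothesis 1. Otherwise its denominator is at least $\epsilon$. Hence $0\le\theta\le(L+1)/\epsilon$. The function $\theta$ is measurable, being built from $\psi'$ and two monotone functions of $x$. Let $\phi$ be a primitive of $\theta$.

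Suppose $b(u)>0$. For $x<r(u)$ we have $b(u)\theta(x)\ge\xi$ by definition. For $x>r(u)$ we have $\xi>0$, and we must show that $\theta(x)\le\xi/b(u)$. A number of the first kind has $v>u$, so it obeys this bound. For a number of the second kind we may assume $\xi<1$. Put $u'=\max\{u,v\}$. Then $r(u')<x$ and $b(u')>0$, so $u'\in I_0$ by hypothesis 2. Hypothesis 1 now gives
\begin{align}
\xi|a(v)|\ge\xi|a(u')|\ge(1-\xi)b(u')\ge(1-\xi)b(u)\,,
\end{align}
as required. This proves \eqref{eq:maxP}.

The proof of \eqref{eq:maxQ} is the mirror image. Exchange $(\xi,b)$ with $(1-\xi,-a)$, and use $u'=\min\{u,v\}$ and hypothesis 3.
\end{proof}

\subsection{Proof of the Mixed R\'enyi-Donsker-Varadhan Formula}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to show that $\underline D\equiv\liminf_n n^{-1}D(Q^n\|P^n)$ is at least $\bar D(Q\|P)$. We may assume $Q\neq P$. In steps 1 and 2 we also assume that $\ell$ is bounded. Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and put
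\begin{align}
J_P(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)\,,\qquad J_Q(\beta)=(\beta-1)\Lambda'(\beta)-\Lambda(\beta)\,.
\end{align}
These are the relative entropies of $P_\beta$ with respect to $P$ and $Q$.

1) \emph{A bound for each monotone assignment of orders.} Fix $A>1$. Let $\beta:I_+\to[1,A]$ be nondecreasing and equal to $1$ near $\inf I_+$. Let $\beta:I_-\to[-A,0]$ be nondecreasing and equal to $0$ near $\sup I_-$. For $\epsilon>0$ set
\begin{align}
a_\epsilon=a-\epsilon1_{I_-\cup I_0}\,,\qquad b_\epsilon=b+\epsilon1_{I_0\cup I_+}\,,
\end{align}
and extend $\beta$ to $I_0$ by $\beta=b_\epsilon/(b_\epsilon-a_\epsilon)$. The functions $a_\epsilon,b_\epsilon$ are nondecreasing, never vanish, and define the same three intervals as $a,b$. The extended $\beta$ is nondecreasing. Let
\begin{align}
r(u)=\Lambda'(\beta(u))\,,\qquad\psi(x)=\sup_{|\gamma|\le A}\{\gamma x-\Lambda(\gamma)\}\,.
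\end{align}
Then $\psi$ is convex and $A$-Lipschitz, and $\beta(u)$ is a subgradient at $r(u)$. So Lemma \ref{lem:phi} applies to $a_\epsilon,b_\epsilon$. Also $\psi\le\Lambda^*$, with equality at each $r(u)$.

Take $g_n=n\phi(\ell_n/n)$. By Cram\'er's theorem, $\ell_n/n$ satisfies a large deviation principle with rate $\Lambda^*(x)$ under $P^n$, and with rate $\Lambda^*(x)-x$ under $Q^n$. Varadhan's lemma \cite{DZ} gives, for each $u$,
\begin{align}
\lim_n\tfrac1nK^{P^n}_{b_\epsilon}(g_n)&=\frac1{b_\epsilon}\sup_x\{b_\epsilon\phi(x)-\Lambda^*(x)\}\le\phi(r)-\frac{J_P(\beta)}{b_\epsilon}\,,\\
\lim_n\tfrac1nK^{Q^n}_{a_\epsilon}(g_n)&=\frac1{a_\epsilon}\sup_x\{a_\epsilon\phi(x)+x-\Lambda^*(x)\}\ge\phi(r)-\frac{J_Q(\beta)}{a_\epsilon}\,.
\end{align}
For $b_\epsilon>0$ and for $a_\epsilon<0$, these inequalities come from \eqref{eq:maxP} and \eqref{eq:maxQ}. For the opposite signs they come from evaluating at $x=r(u)$.

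We have $a_\epsilon\le a$, $b_\epsilon\ge b$ and $\|g_n\|_\infty=O(n)$. Bounded convergence therefore yields
\begin{align}
\underline D\ge\int_0^1\left(\frac{J_P(\beta)}{b_\epsilon}-\frac{J_Q(\beta)}{a_\epsilon}\right)du\,.
\end{align}
On $I_0$ the integrand equals $(1/a_\epsilon-1/b_\epsilon)\Lambda(\beta)=V_{a_\epsilon,b_\epsilon}$. This increases to $V_{a,b}$ as $\epsilon\searrow0$, by exchanging two suprema. On each of $I_\pm$, one term of the integrand is bounded and independent of $\epsilon$, while the other is nonnegative and increases. Hence
\begin{align}\label{eq:betabound}
\underline D\ge\int_{I_0}V_{a,b}\,du+\int_{I_-\cup I_+}\left(\frac{J_P(\beta)}{b}-\frac{J_Q(\beta)}{a}\right)du\,.
\end{align}

2) \emph{Choice of the orders.} The restrictions of $\beta$ to $I_+$ and $I_-$ can be chosen independently. By reflection, it is enough to show that the supremum over $A$ and $\beta$ of the integral over $I_+$ in \eqref{eq:betabound} is at least $\int_{I_+}V_{a,\bar b}\,du$. If $\int_{I_+}1/b=\infty$, then $\beta\equiv1$ gives $+\infty$.

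Otherwise, choose $u_0$ in the interior of $I_+$. Let $\beta=\min\{\alpha,A\}$ on $(u_0,1)$, and let $\beta=1$ on the rest of $I_+$, where the integrand is then nonnegative. On $(u_0,1)$ the function $J_P(\beta)$ is nondecreasing and constant on each block, so its Stieltjes measure is carried by $\{\Delta=0\}$. Integrating by parts with \eqref{eq:Delta},
\begin{align}
\int_{u_0}^1J_P(\beta)\left(\frac1{\bar b}-\frac1b\right)du=J_P(\beta(u_0+))\Delta(u_0)\le J_P(A)\Delta(u_0)\,.
\end{align}
The integral over $I_+$ is therefore at least
\begin{align}
\int_{u_0}^1\frac{\kappa J_P(\beta)-J_Q(\beta)}{a}\,du-J_P(A)\Delta(u_0)\,.
\end{align}
The function $\gamma\mapsto\kappa J_P(\gamma)-J_Q(\gamma)$ is positive at $\gamma=1$ and has derivative $(1-(1-\kappa)\gamma)\Lambda''(\gamma)$. It thus increases on $[1,\alpha)$, and its limit at $\alpha$ is $aV_{a,\bar b}$. (If $\kappa=1$, it equals $\Lambda'(\gamma)$, which tends to $\esssup\ell$.) Let $u_0\searrow\inf I_+$, using \eqref{eq:end}, and then let $A\to\infty$. Monotone convergence proves the claim.

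3) \emph{Unbounded $\ell$.} Let $\mathcal F_k$ be the finite $\sigma$-algebra generated by the sets $\{\ell\le j2^{-k}\}$, $|j|\le k2^k$, and let $Q_{(k)},P_{(k)}$ be the restrictions of $Q,P$ to it. Restricting the test functions and applying the bounded case gives $\underline D\ge\bar D(Q_{(k)}\|P_{(k)})$.

Each truncation of $\ell$ is a uniform limit of $\mathcal F_k$-measurable functions. Hence $V_{a,b}(Q_{(k)}\|P_{(k)})\nearrow V_{a,b}(Q\|P)$ for $a<b$. The same holds for $a=b$, because $V_{a,a}=\sup_{\epsilon>0}V_{a,a+\epsilon}$. Monotone convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onto}]
Let $M$ be the total mass of $m_0+m_1$. Push $m_0/M$ and $m_1/M$ forward to the $(a,b)$-plane by the respective maps
\begin{align}
\alpha\mapsto M^{-1}(1-1/\alpha,\,1)\,,\qquad\alpha\mapsto M^{-1}(-1,\,1/\alpha-1)\,,
\end{align}
and let $\pi$ be the sum of the images. At these points $V_{a,b}$ equals $M\alpha R_\alpha(Q\|P)$ and $M\alpha R_\alpha(P\|Q)$. So $\int V_{a,b}\,d\pi$ is the functional \eqref{eq:MPST}.

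The measure $\pi$ lives on the left and top sides of a square, a set that is totally ordered coordinatewise. It is therefore the quantile coupling of its marginals $\mu,\nu$. We have $a\le b$, which gives admissibility. The ratio $a/b$ is nondecreasing on $I_+$, and the same is true after reflection. Thus there are no blocks, and $\bar D=\int V_{a,b}\,d\pi$.
\end{proof}

\subsection{Rigidity Proof}\label{sec:rigidproof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Clearly 1 implies 2.

\emph{2 implies 3.} For the given pair, Theorem \ref{thm:main} yields $D=\bar D<\infty$. If $\bar a=\bar b$ a.e., then (b) follows from \eqref{eq:Vdiag} and $V_{0,0}=\infty$.

Otherwise, take a maximizing sequence $g_k$. By \eqref{eq:chain}, the nonnegative functions $V_{\bar a,\bar b}-K^Q_{\bar a}(g_k)+K^P_{\bar b}(g_k)$ tend to $0$ in $L^1(du)$, and hence a.e.\ along a subsequence. Fix a point $u$ of convergence at which $\tau\equiv\bar b-\bar a>0$. Substituting $g=f+\ell/\tau$ gives the identity
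\begin{align}\label{eq:gap}
V_{\bar a,\bar b}-K^Q_{\bar a}(g)+K^P_{\bar b}(g)=K^{P_\alpha}_{\bar b}(f)-K^{P_\alpha}_{\bar a}(f)\,,\qquad\alpha=\bar b/\tau\,.
\end{align}
Let $f_k=g_k-\ell/\tau$, and choose $a'<b'$ in $[\bar a,\bar b]$, nonzero and of the same sign. Then $K^{P_\alpha}_{b'}(f_k)-K^{P_\alpha}_{a'}(f_k)\to0$. We may suppose $0<a'<b'$, since otherwise the argument applies to $-f_k$. Put
\begin{align}
p=a'/b'\,,\qquad Y_k=\exp\big(b'f_k-b'K^{P_\alpha}_{b'}(f_k)\big)\,.
\end{align}
Then $\int(pY_k+1-p-Y_k^p)\,dP_\alpha\to0$. The function $py+1-p-y^p$ is nonnegative on $[0,\infty)$, vanishes only at $1$, and tends to infinity with $y$. As the space is finite, $Y_k\to1$ at every point. After adding constants, $g_k\to g^*\equiv\ell/\tau$.

Thus $g^*$ is nonconstant and gives equality throughout \eqref{eq:chain}. Hence there are no blocks, and $g^*$ attains $V_{a(v),b(v)}$ for a.e.\ $v$. This excludes $a(v)=b(v)$. Indeed $V_{0,0}=\infty$, and for $a\neq0$ the difference $K_a^Q(g^*)-K_a^P(g^*)$ is $1/a$ times the logarithm of an average of $e^\ell$ with strictly positive weights, so it is less than $V_{a,a}$. Where $a(v)<b(v)$, the identity \eqref{eq:gap} at $v$ forces $g^*-\ell/(b(v)-a(v))$ to be constant. Therefore $b(v)-a(v)=\tau$, which is (a).

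\emph{3 implies 1.} In both cases the stated formula is $\bar D$, which is additive and is finite for bounded $\ell$. It suffices to show $D\ge\bar D$. In case (a), $g=\ell/\tau$ attains $\bar D$ when $\ell$ is bounded, and the approximation in step 3 above covers general $\ell$.

In case (b), $I_0$ is null, and \eqref{eq:end} with its reflection gives $\int_{I_\pm}1/|a|=\int_{I_\pm}1/|b|=A_\pm$. Let $E_+=\{\ell>\rho_+\}$ and $E_-=\{\ell<\rho_-\}$, where $\essinf\ell<\rho_-<0<\rho_+<\esssup\ell$. Take $g=\lambda(1_{E_+}-1_{E_-})$. For $a>0$, the quantity $K_a^Q(g)-\lambda$ lies between $a^{-1}\log Q(E_+)$ and $0$, and tends to the former as $\lambda\to\infty$. The other three types of term behave in the same way. By dominated convergence,
\begin{align}
H[g]\to A_+\log\frac{Q(E_+)}{P(E_+)}-A_-\log\frac{Q(E_-)}{P(E_-)}\ge A_+\rho_+-A_-\rho_-\,.
\end{align}
Now let $\rho_+\nearrow\esssup\ell$ and $\rho_-\searrow\essinf\ell$.
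\end{proof}

\subsection{Proof of the Three-Term Expansion}\label{sec:expproof}

We work under Assumption \ref{ass}, with $n$ large. The positive constants $c,C$ may depend on $\mu,\nu,Q,P$, but not on $n$ or $g$. There are finitely many blocks, and $\Delta$ vanishes at both ends of each. The complement of the blocks splits into finitely many intervals on which $(a,b)$ is constant; we call these \emph{cells}. The set $\mathcal A$ of values of $\alpha$ is a finite subset of $\mathbb R$.

We use two forms of the central limit theorem. First, the Berry-Esseen theorem provides a constant $m$ such that, for $\gamma\in\mathcal A$,
\begin{align}
P_\gamma^n(x\le\ell_n\le x+1)&\le Cn^{-1/2}&&\text{for all }x\,,\label{eq:BEup}\\
P_\gamma^n(x\le\ell_n\le x+m)&\ge cn^{-1/2}&&\text{for }|x-n\Lambda'(\gamma)|\le\sqrt n\,.\label{eq:BElow}
\end{align}
For \eqref{eq:BElow}, take $m$ so large that the Gaussian probability of the interval is at least twice the approximation error. Second, the mean central limit theorem \cite{Goldstein} states that the Wasserstein-$1$ distance from a standardized sum of $n$ i.i.d.\ variables with finite third moment to the standard normal law is $O(n^{-1/2})$. If $q_n$ is the quantile function of $\ell_n$ under $Q^n$, this reads
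\begin{align}\label{eq:W1}
\int_0^1\left|q_n(v)-n\Lambda'(1)-\sigma_Q\sqrt n\,N^{-1}(v)\right|dv\le C\,.
\end{align}
The same holds under $P^n$, with $\Lambda'(0)$ and $\sigma_P$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exp}]
Fix $g\in\mathcal M_b(\Omega^n)$. On cells outside $U_Q\cup U_P$ we bound $K_a^{Q^n}(g)-K_b^{P^n}(g)$ by $nV_{a,b}$. By reflection, it remains to treat $U_Q$ and the blocks in $I_+$.

1) \emph{The interval $U_Q$.} Couple $X\sim Q^n$ with a uniform variable $\Theta$ so that $\ell_n(X)=q_n(\Theta)$, and identify $(0,1)$ with $U_Q$ affinely. For a cell $E\subset U_Q$ of relative length $p_E$, let $Q_E$ be the law of $X$ given $\Theta\in E$. Then $Q^n=\sum_Ep_EQ_E$ and $dQ_E/dQ^n\le1/p_E$. The Donsker-Varadhan inequality gives, for the value of $b$ on $E$,
\begin{align}
\int g\,dQ_E-K_b^{P^n}(g)\le\frac1b\int\log\frac{dQ_E}{dP^n}\,dQ_E\le\frac1b\left(\int\ell_n\,dQ_E+\log\frac1{p_E}\right).
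\end{align}
Multiply by the length of $E$, sum, and use \eqref{eq:W1}. The contribution of $U_Q$ to $H[g]$ is at most
\begin{align}
n\int_{U_Q}V_{0,b}\,du-\gamma_Q\sigma_Q\sqrt n+C\,.
\end{align}

2) \emph{A block $B=(u_0,u_1)$ in $I_+$.} Here $\kappa$ and $\alpha=1/(1-\kappa)$ are constant. Changing measure to $P_\alpha^n$ and summing \eqref{eq:BEup} over unit intervals gives
\begin{align}
P^n(\ell_n>x)\le W^\alpha e^{-\alpha x}\,,\qquad W^\alpha\equiv Cn^{-1/2}e^{n\Lambda(\alpha)}\,.
\end{align}
Hence every event $E$ satisfies
\begin{align}\label{eq:weak}
Q^n(E)\le\int_0^\infty\min\{P^n(E),(W/\lambda)^\alpha\}\,d\lambda=\frac W\kappa P^n(E)^\kappa\,.
\end{align}

The function $\Delta$ is piecewise linear on $B$, positive inside and zero at the ends. We can therefore fix $\delta\in(0,\min_B1/\bar b)$ with
\begin{align}\label{eq:slack}
\Delta(u)\ge\delta\min\{u-u_0,u_1-u\}\qquad\text{on }B\,.
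\end{align}
Let $F$ be as in \eqref{eq:F}, with $P^n$ in place of $P$. For $u\in B$ put $\bar s=1/\bar b=\kappa/a$, $s_\pm=\bar s\pm\delta$ and $F_\pm=F(s_\pm)$. Markov's inequality gives $P^n(g>x)\le e^{(F_\pm-x)/s_\pm}$. With \eqref{eq:weak} we obtain
\begin{align}
\int e^{ag}dQ^n&=\int_{\mathbb R}ae^{ax}Q^n(g>x)\,dx\\
&\le\frac{aW}\kappa\int_{\mathbb R}\exp\left(a\min_\pm\left\{x+\frac{\bar s}{s_\pm}(F_\pm-x)\right\}\right)dx\,.\notag
\end{align}
The two affine functions in braces have slopes $\delta/s_+$ and $-\delta/s_-$. At their crossing point, both take the value $(F_++F_-)/2$. Since $1/(a\alpha)=1/a-1/\bar b$, it follows that
\begin{align}\label{eq:interp}
K_a^{Q^n}(g)\le\frac{F_++F_-}2+\left(\frac1a-\frac1{\bar b}\right)\left(n\Lambda(\alpha)-\frac12\log n\right)+C\,.
\end{align}

Regard $s_\pm(u)$ as one function on $B\times\{+,-\}$, with Lebesgue measure times the uniform probability measure. Since $\bar s$ is nonincreasing, the integral of this function over any set of measure $u_1-u$ is at least
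\begin{align}
\int_u^{u_1}\frac{dv}{\bar b}-\delta\min\{u-u_0,u_1-u\}\ge\int_u^{u_1}\frac{dv}b\,,
\end{align}
by \eqref{eq:slack}. The right side is the smallest integral of $1/b$ over a subset of $B$ of that measure, and the total integrals of the two functions agree. Thus $1/b$ majorizes $s_\pm$. The Hardy-Littlewood-P\'olya inequality for the convex function $F$ gives
\begin{align}
\int_B\frac{F_++F_-}2\,du\le\int_BF(1/b)\,du=\int_BK_b^{P^n}(g)\,du\,.
\end{align}
Integrating \eqref{eq:interp}, we find that $B$ contributes to $H[g]$ at most
\begin{align}
n\int_BV_{a,\bar b}\,du-\frac{\log n}2\int_B\left(\frac1a-\frac1b\right)du+C\,.
\end{align}
Adding the finitely many contributions proves the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exp}]
We apply Lemma \ref{lem:phi} to the unscaled variable $\ell_n$.

1) \emph{Choice of $r$ and $\psi$.} Let $r(u)=n\Lambda'(\alpha(u))+\sqrt n\,\zeta(u)$, where:
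\begin{itemize}
\item on a block, $\zeta$ is the midpoint of that block;
\item on the cells in $I_\pm$, $\zeta(u)=u$;
\item on $U_Q$ and $U_P$, $\zeta$ is $\sigma_Qz_{U_Q}$ and $\sigma_Pz_{U_P}$ respectively, clipped to $[-\log n,\log n]$;
\item on the rest of $I_0$, $\zeta=0$.
\end{itemize}
On each level set of $\alpha$ the function $\zeta$ is nondecreasing, so $r$ is nondecreasing for large $n$. The clipping changes $r$ by $o(1)$ in $L^1(du)$. Write $r_B$ and $\alpha_B$ for the values of $r$ and $\alpha$ on a block $B$. Fix $\eta>0$ smaller than the distance from every $\alpha_B$ to $[0,1]$, and define
\begin{align}
\psi(x)=\max_{\gamma\in\mathcal A}\{\gamma x-n\Lambda(\gamma)\}+\sum_B\left(\tfrac12\log n-\eta|x-r_B|\right)_+.
\end{align}
By strict convexity of $\Lambda$, the maximum is attained at $\gamma$ whenever $|x-n\Lambda'(\gamma)|\le cn$. The tent belonging to $B$ has width $O(\log n)$, and it lies at distance at least $c\sqrt n$ from $r(u)$ for all $u\notin B$. In particular, the tents are disjoint.

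On the tent of $B$ we have $\psi'=\alpha_B\pm\eta$, which exceeds $1$ if $B\subset I_+$ and is negative if $B\subset I_-$. Off the tents, $\psi'$ is the derivative of a convex function with slope $\alpha(u)$ at $r(u)$. The hypotheses of Lemma \ref{lem:phi} therefore hold, with $L$ and $\epsilon$ independent of $n$. By \eqref{eq:BEup},
\begin{align}\label{eq:mass}
\int e^{\psi(\ell_n)}dP^n\le|\mathcal A|+\sum_B\sqrt n\int e^{-\eta|\ell_n-r_B|}dP^n_{\alpha_B}\le C\,.
\end{align}
Let $g=\phi(\ell_n)$. This function has all exponential moments under $Q^n$ and $P^n$, so truncation shows that $D(Q^n\|P^n)\ge H[g]$.

2) \emph{Estimates at each quantile.} We claim that, with $a,b,r$ evaluated at $u$,
\begin{align}
K_a^{Q^n}(g)&\ge\phi(r)+\frac{r-\psi(r)}a-C&&\text{if }a\ne0\,,\label{eq:KQ}\\
K_b^{P^n}(g)&\le\phi(r)-\frac{\psi(r)}b+C&&\text{if }b\ne0\,.\label{eq:KP}
\end{align}
Put $\chi(x)=a\phi(x)+x-\psi(x)$, so that $\int e^{ag}dQ^n=\int e^{\chi(\ell_n)}e^{\psi(\ell_n)}dP^n$. For $a<0$, \eqref{eq:KQ} follows from \eqref{eq:maxQ} and \eqref{eq:mass}. For $a>0$, it suffices to find an interval $E$ with
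\begin{align}\label{eq:window}
\chi\ge\chi(r)-C\ \text{ on }E\,,\qquad\int_{\{\ell_n\in E\}}e^{\psi(\ell_n)}dP^n\ge c\,.
\end{align}

If $u$ lies in a block $B$, take $E=[r_B,r_B+m]$. The first property holds because $\chi$ is $C$-Lipschitz. The second follows from \eqref{eq:BElow}, since the tent supplies a factor $c\sqrt n$.

If $u$ lies in a cell, let $E$ be the image of that cell under $r$. By \eqref{eq:maxP}, $b\phi-\psi$ is maximal at every point of $E$, hence constant there. Since $\psi(x)=\alpha x-n\Lambda(\alpha)$ on $E$, we get $\chi'=a\alpha/b+1-\alpha=0$ on $E$. The integral in \eqref{eq:window} equals $P_\alpha^n(\ell_n\in E)$, which has a positive limit by the central limit theorem.

This proves \eqref{eq:KQ}. The proof of \eqref{eq:KP} is the same, with $\chi=b\phi-\psi$ and with the roles of \eqref{eq:maxP} and \eqref{eq:maxQ} exchanged.

For the zero risk parameters, \eqref{eq:W1} and the Lipschitz bound on $\phi$ give
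\begin{align}\label{eq:zero}
\int_{U_Q}\big(K_0^{Q^n}(g)-\phi(r)\big)du=O(1)\,,\qquad\int_{U_P}\big(K_0^{P^n}(g)-\phi(r)\big)du=O(1)\,.
\end{align}

3) \emph{Summation.} We have $\psi(r)=r$ on $U_Q$ and $\psi(r)=0$ on $U_P$. By \eqref{eq:KQ}, \eqref{eq:KP} and \eqref{eq:zero}, these two intervals contribute to $H[g]$ at least $\int_{U_Q}r/b+\int_{U_P}r/a-C$. This equals
\begin{align}
n\int_{U_Q\cup U_P}V_{a,b}\,du-(\gamma_Q\sigma_Q+\gamma_P\sigma_P)\sqrt n+O(1)\,.
\end{align}
For all other $u$, we have $\psi(r)=\alpha r-n\Lambda(\alpha)+\frac\iota2\log n$, where $\iota$ is the indicator function of the blocks. Hence
\begin{align}
K_a^{Q^n}(g)-K_b^{P^n}(g)\ge{}& r\left(\frac{1-\alpha}a+\frac\alpha b\right)\\
&+\left(\frac1a-\frac1b\right)\left(n\Lambda(\alpha)-\frac\iota2\log n\right)-C\,.\notag
\end{align}
On a cell, $(a,b)=(\bar a,\bar b)$. On a block, $r$ and $\alpha$ are constant, and $1/a,1/b$ have the same integrals as $1/\bar a,1/\bar b$. After integration we may therefore replace $(a,b)$ by $(\bar a,\bar b)$ on the right side. The coefficient of $r$ then vanishes. What remains is $n\int V_{\bar a,\bar b}\,du-\frac w2\log n-C$, with the integral taken over the complement of $U_Q\cup U_P$. Adding the two contributions gives the lower bound in \eqref{eq:exp}.
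\end{proof}

\end{document}
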